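# The Value of the Hunter vs. Rabbit Game on Trees and General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Hunter vs. Rabbit game, a hunter walks along the edges of a graph, a rabbit jumps freely between its vertices, and neither sees the other. On a connected graph with $n$ vertices and diameter $D$, the expected capture time under optimal play is known to lie between $n$ and $O(n\log D)$. We determine it for every tree, up to universal constant factors, as the optimum of an explicit convex program. For every connected graph we show that it lies between $\Omega(\mathcal E)$ and $O(\mathcal E\log\log D)$, where $\mathcal E$ is the sum of the covering numbers over all radii up to $D$. Both ends are attained by trees with comparable covering numbers. On connected vertex-transitive graphs the order is $n+D\log D$.

## 1 Introduction

A hunter and a rabbit move in discrete time on a finite connected graph. In each round the hunter stays where she is or crosses one edge, while the rabbit may jump to any vertex. Both may randomize, and they learn nothing about each other until they occupy the same vertex. The hunter wants the expected time of this meeting to be small, and the rabbit wants it to be large.

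The game models the delivery of a message to a moving recipient in an ad hoc network [5]. The basic question is how the delivery time depends on the shape of the network.

Several other games have an unseen evader. In the Princess and Monster game of Isaacs [12], studied further by Gal [9], both players move continuously. Komarov and Winkler [14] treated an evader who samples independently from a distribution known to the pursuer, and found the value $n$ on every connected graph with $n$ vertices. Abramovskaya et al. [1] studied a deterministic game in which the hunters jump and the rabbit walks.

For the present game, a polynomial upper bound comes from the work of Aleliunas et al. on random walks [3]. Adler, Räcke, Sivadasan, Sohler and Vöcking [2] proved the bound $O(n\log D)$ for diameter $D$, and showed that the cycle and some other graphs attain it. Babichenko, Peres, Peretz, Sousi and Winkler [4] analyzed the cycle by moment methods and related it to Kakeya sets. Ikeda, Fukai and Mizoguchi [11] bounded the capture probability on the cycle for symmetric random walk rabbits of stable index $\beta\in(0,2]$, and asked for the best strategies of the two players. For a general graph, and even for a general tree, the best bounds that we know of are $n$ and $O(n\log D)$.

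In this paper we construct strategies for both players that are optimal up to universal constants on every tree. On every connected graph we give strategies that are optimal up to a factor $O(\log\log D)$. The relevant quantity there is an analogue of Dudley's entropy integral [8]. A similar passage from worst-case bounds to a formula for each graph was made for cover times by Ding, Lee and Peres [7].

Three kinds of graphs illustrate the results.

1. Connected vertex-transitive graphs have value of order $n+D\log D$.
2. A spider with legs of lengths $\ell_i$ has value of order $\sum_i\ell_i\log(1+\ell_i)$.
3. Certain iterated combs have value of order $n(\log\log n)^2$, while spiders with comparable covering numbers have value of order $n\log\log n$.

## 2 Statements of Results

Let $G$ be a connected graph with vertex set $V$, where $n=|V|\ge2$. Write $d$ for its distance, $D$ for its diameter and $B(x,r)$ for its closed balls. A *walk* is a sequence of vertices in which consecutive terms are equal or adjacent.

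A hunter's strategy is a random sequence $(\mathcal H_t)_{t\ge1}$ that is a walk. A rabbit's strategy is any random sequence $(\mathcal R_t)_{t\ge1}$ of vertices, independent of $\mathcal H$. Put
$$\kappa=\min\{t\ge1:\mathcal H_t=\mathcal R_t\},\qquad \operatorname{val}(G)=\inf_{\mathcal H}\sup_{\mathcal R}\mathbb E\kappa .$$
Each of our lower bounds comes from one rabbit's strategy that works against all hunters, so the results also hold with $\inf$ and $\sup$ exchanged. Independent uniform jumps show that $\operatorname{val}(G)\ge n$.

We write $a\lesssim b$ if $a$ is at most a universal constant times $b$, and $a\asymp b$ if also $b\lesssim a$.

**Definition 1.** Let $T$ be a tree with root $o$, drawn with the root on top. Put $K(v,x)=1/(1+d(v,x))$ if $v$ lies on the path from $x$ to $o$, and $K(v,x)=0$ otherwise. Define
$$\Gamma(T)=\min\Big\{\sum_v\varphi(v)\ :\ \varphi>0,\ \ \sum_v\frac{K(v,x)}{\varphi(v)}\le1\ \text{ for all }x\Big\}.\tag{1}$$
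For a measure $\mu$ on $V$, put $U_\mu(v)=\sum_xK(v,x)\mu(x)$.

Informally, $\varphi(v)$ is the number of times the hunter passes $v$ in one search.

**Theorem 1.** *For every finite tree $T$ and every choice of root,*
$$\operatorname{val}(T)\asymp\Gamma(T)=\max_{\mu}\Big(\sum_v\sqrt{U_\mu(v)}\Big)^2,\tag{2}$$
*where $\mu$ ranges over the probability measures on $V$.*

**Definition 2.** Let $N(r)$ be the least number of balls of radius $r$ that cover $V$. For $k\ge0$ put $r_k=2^{2^k}$ and $e_k=2^kr_kN(r_k)$. Define
$$\mathcal E=\sum_{r=0}^{D}N(r),\qquad \mathcal E^*=\Big(\sqrt n+\sum_{k:\,r_k\le D}\sqrt{e_k}\Big)^2 .$$

**Theorem 2.** *For every finite connected graph $G$,*
$$\mathcal E\ \lesssim\ \operatorname{val}(G)\ \lesssim\ \mathcal E^*\ \lesssim\ \mathcal E\log\Big(2+\frac{n\log 2D}{\mathcal E}\Big)\ \lesssim\ \mathcal E\log\log 4D .\tag{3}$$

We always have $n\le\mathcal E\lesssim n\log 2D$, so (3) contains the upper bound of [2].

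**Corollary 1.** *Let $G$ be finite and connected.*

*(I) If $G$ is vertex-transitive, then $\operatorname{val}(G)\asymp n+D\log D$.*

*(II) If $|B(x,r)|\ge c\,r(\log r)^{1+\varepsilon}$ for all $x$ and $2\le r\le D$, where $c,\varepsilon>0$, then $n\le\operatorname{val}(G)\le C(c,\varepsilon)\,n$.*

*(III) On a family of graphs, $\operatorname{val}(G)/(n\log 2D)$ is bounded away from zero if and only if $\mathcal E/(n\log 2D)$ is.*

No estimate that uses only the orders of magnitude of the covering numbers can close the gap in (3).

**Proposition 1.** *For arbitrarily large $n$ there are trees $S$ and $T$ on $n$ vertices, both with $N(r)\asymp1+n/(r\log r)$ for $r\ge2$, such that*
$$\operatorname{val}(S)\asymp\mathcal E\asymp n\log\log n,\qquad \operatorname{val}(T)\asymp\mathcal E^*\asymp n(\log\log n)^2 .$$

Proposition 1 and Corollary 1 are proved in Appendix (A) and (B).

## 3 Examples

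A feasible $\varphi$ in (1) gives an upper bound on the value, and a measure in (2) gives a lower bound.

**Example 1.** Consider a spider, rooted at its centre, with legs of lengths $\ell_i$. Put $W=\sum_i\ell_i\log(1+\ell_i)$. The function equal to $2$ at the root and to $2(1+\log\ell_i)$ on leg $i$ is feasible. If each vertex of leg $i$ has mass $\log(1+\ell_i)/W$, then $U_\mu\gtrsim\log^2(1+\ell_i)/W$ on the upper half of that leg. Hence $\operatorname{val}\asymp W$.

**Example 2.** Let $\operatorname{ht}(v)$ be the largest distance from $v$ to a descendant. A large constant multiple of $\log^2(2+\operatorname{ht}(v))$ is feasible on every tree. In particular, complete binary trees have $\operatorname{val}\asymp n$.

**Example 3.** Call a path with $r_k$ vertices, rooted at one end, a *$k$-path*. Let $T_0$ be a $0$-path. Form $T_k$ from a $k$-path by hanging a copy of $T_{k-1}$ from every $(r_{k-1}/2)$-th vertex. This uses $2r_{k-1}$ copies, and $T_k$ has height less than $2r_k$.

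The $k$-paths of $T_m$ have $2^{m-k}r_m$ vertices in total. So $n\asymp2^mr_m$ and $m\asymp\log\log n$. Let $\mu$ be uniform on the roots of the $0$-paths. Each copy of $T_{k-1}$ then has mass $\asymp2^kr_{k-1}/n$.

A vertex $v$ in the upper half of a $k$-path, $k\ge1$, has at least $r_{k-1}$ such copies below it. The $i$-th lies within distance $O(ir_{k-1})$ of $v$. Thus $U_\mu(v)\gtrsim4^k/n$. There are $\asymp2^{-k}n$ such vertices, so $\sum_v\sqrt{U_\mu(v)}\gtrsim m\sqrt n$ and $\operatorname{val}(T_m)\gtrsim m^2n$.

## 4 Upper bounds and Lower bounds

This section gives one criterion for each player. Both hold on every connected graph.

### 4.1 The hunter

A *marked loop* of length $L$ is a closed walk $\gamma(0),\dots,\gamma(L)$ in which some of the times $0,\dots,L-1$ are marked, at most one for each vertex. If $x$ is marked, $\pi(x)$ denotes its marked time, so that $\gamma(\pi(x))=x$. The *lag* of $x$ and $y$ is $|\pi(x)-\pi(y)|$.

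The next proof uses the random speed of [2, 4] and the second moment argument of [4].

**Proposition 2.** *Suppose that a random marked loop of fixed length $L$ marks every vertex. Suppose that there are numbers $a_i(x)\ge0$ with $\sum_{i\ge0}a_i(x)\lesssim1$ for every $x$, and*
$$\mathbb P\big(2^i\le|\pi(x)-\pi(y)|<2^{i+1}\big)\le a_i(x)+a_i(y)\qquad(x\ne y,\ i\ge0).$$
*Then $\operatorname{val}(G)\lesssim L$.*

*Proof.* Append $L$ idle steps to $\gamma$ and extend it with period $2L$. Independently choose $\zeta$ uniform in $[0,2L)$ and $v$ uniform in $[1/2,1]$. Put $\mathcal H_t=\gamma(\lfloor\zeta+vt\rfloor)$.

Fix the rabbit's positions $x_1,\dots,x_L$. Let $A_t$ be the event $\lfloor\zeta+vt\rfloor\equiv\pi(x_t)\pmod{2L}$, which implies $\mathcal H_t=x_t$. Given $v$ and the loop, $A_t$ has probability $1/(2L)$. So $Z=\sum_{t\le L}\mathbf 1_{A_t}$ has mean $1/2$.

Let $u=t-s\ge4$. On $A_s\cap A_t$, the number $\Delta=\pi(x_t)-\pi(x_s)$ equals $\lfloor\zeta+vt\rfloor-\lfloor\zeta+vs\rfloor$, because both have absolute value less than $L$. Hence $|\Delta-vu|<1$ and $u/4\le\Delta\le u$. It follows that
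$$\mathbb P(A_s\cap A_t)\le\frac1{2L}\cdot\frac4u\sum_{i:\ u/8<2^i\le u}\big(a_i(x_s)+a_i(x_t)\big).$$
For $u<4$ use the bound $1/(2L)$. Summation gives $\mathbb EZ^2\lesssim1$, so $\mathbb P(Z>0)\gtrsim1$.

The hunter repeats this search independently in periods of length $2L$. Since $L\ge n$, she has time to walk to each new starting point. ∎

We build loops by the following *merging operation*. Its data are integers $J\ge0$ and $F\ge2$, a walk $q_0,\dots,q_{6\cdot2^J}$, and a family of marked loops with disjoint sets of marked vertices, called the *inputs*. Each input $W$ has an integer *rank* $k_W\in[0,J]$ and an integer *position* $p_W\in[0,5\cdot2^J]$. Its base point must be within distance $5\cdot2^{k_W}$ of $q_{p_W}$.

For each $W$ choose a uniform label in $\{1,\dots,F\}$ and a uniform point $\xi_W\in(p_W,p_W+2^{k_W})$, all independently. There is one *output* for each label. It follows $q$ to the end and then retraces $q$ to $q_0$.

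On the outward trip, the output makes a detour for each input $W$ with its label, in increasing order of $\xi_W$. The detour goes from $q_{\lfloor\xi_W\rfloor}$ to the base of $W$, runs through $W$, and returns. Each of the two connecting walks is padded with idle steps to length exactly $6\cdot2^{k_W}$. Marks are inherited from the inputs. The operation increases the total length by
$$12F2^J+12\sum_W2^{k_W}.\tag{4}$$

**Lemma 1.** *For every vertex $x$ marked in an input $W$ there are numbers $a_i(x)\ge0$ with*
$$\sum_ia_i(x)\lesssim\frac{J-k_W+1}{F}$$
*and the following property. If $x$ and $y$ are marked in different inputs, then the probability that they are in the same output, with lag in $[2^i,2^{i+1})$, is at most $a_i(x)+a_i(y)$.*

*Proof.* Let $f_i$ be the indicator of $[2^{i-3},2^{i+1})$, so that $\sum_if_i\le4$. Let $b_x^-$ and $b_x^+$ be the durations of the parts of the detour before and after the mark $x$.

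Associate with an output the measure on $\mathbb R$ that has a unit mass at each integer and, at each of its points $\xi_W$, a mass equal to the duration of that detour. Let $\omega_W$ be this measure for output $1$, with $W$ omitted. Write $\omega[\xi;r]$ for the $\omega$-mass of the interval from $\xi$, excluded, to $\xi+r$, included, where $r$ may be negative. With an independent $\eta$ uniform in $[-1,1]$, put
$$a_i(x)=\frac1F\Big(f_i(b_x^-)+f_i(b_x^+)+4\sum_{l=k_W}^{J+2}\ \mathbb E\sum_{z\in\{1,-1,\eta\}}f_i\big(\omega_W[\xi_W;2^lz]\big)\Big).$$
The bound on $\sum_ia_i(x)$ is immediate.

Let $y$ be marked in $W'\ne W$. Condition on the event that $W$ and $W'$ have the same label, which has probability $1/F$. Let $\omega$ be the measure of their output with both omitted. It is independent of $\xi_W$ and $\xi_{W'}$. Its law is that of $\omega_W$ conditioned on $W'$ not having label $1$, an event of probability at least $1/2$. So replacing $\omega$ by $\omega_W$, or by $\omega_{W'}$, in the expectation of a nonnegative function costs at most a factor $2$.

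The lag is $b_x^\pm+X+b_y^\mp$, where $X$ is the $\omega$-mass strictly between $\xi_W$ and $\xi_{W'}$. Suppose that it lies in $[2^i,2^{i+1})$. One of the three terms is at least a third of it. The first and last terms are accounted for by $f_i(b_x^\pm)$ and $f_i(b_y^\mp)$. For the middle term, assume by symmetry that $k_W\le k_{W'}$, and put $r=|\xi_W-\xi_{W'}|$.

If $r>2^{k_{W'}}$, choose $l$ with $r/2\le2^l<r$. Then $k_{W'}\le l\le J+2$. The interval between the two points is covered by its two end subintervals of length $2^l$. One of them has mass in $[X/2,X]$, and $f_i$ of this mass is $1$. This case is accounted for by the terms $z=\pm1$ of $a_i(x)$ and $a_i(y)$.

For the case $r\le2^{k_{W'}}$, take $l=k_{W'}$. Given $\xi_W$, the density of $\xi_{W'}-\xi_W$ on $[-2^l,2^l]$ is at most twice that of $2^l\eta$. This case is accounted for by the term $z=\eta$ of $a_i(x)$. ∎

### 4.2 The rabbit

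A *cell system* is a finite family of subsets of $V$, with repetitions allowed, arranged in a forest. Each cell is contained in its parent, and incomparable cells are disjoint. We write $C'\prec C$ if $C$ is a strict ancestor of $C'$.

Suppose that we are given a measure $\mu$ on $V$ and, for each cell, a *core* $C^\circ\subset C$ and a *time scale* $\tau(C)>0$. Assume that $\mu(C)>0$ for all cells. Put
$$\alpha(C)=\frac{\tau(C)}{\mu(C)},\qquad\lambda(C)=\frac{\tau(C)^2}{\mu(C)},\qquad g(x)=\sum_{C:\,x\in C^\circ}\alpha(C).$$

A *visit* of a walk $(h_t)_{t\in\mathbb Z}$ is a pair $(C,J)$, where $J$ is a maximal interval of integers on which $h_t\in C$, and $h_t\in C^\circ$ for some $t\in J$. It is *fast* if $|J|<\tau(C)$.

**Definition 3.** For $A\ge1$ we consider three conditions.

- **(R1)** If $C'\prec C$, then $\tau(C')\le\tau(C)/2$.
- **(R2)** $g\le A$ and $\sum_x\mu(x)g(x)\ge\mu(V)/A$.
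- **(R3)** For every walk and every finite interval $I$ of integers, the sum of $\lambda(C)$ over the fast visits $(C,J)$ with $J\subset I$ is at most $A|I|$.

**Proposition 3.** *Assume (R1)–(R3), and put $\tau_0=\max_C\tau(C)$. Then $\operatorname{val}(G)+\tau_0\ge c\,\mu(V)$, where $c>0$ depends only on $A$.*

The proof is a weighted form of the first hitting argument in [4] and [11, Proposition 3]. The moment bound in it is the usual one of John–Nirenberg type [13].

*Proof.* Constants in this proof may depend on $A$. Let $\nu$ be the restriction of $\mu$ to $\{g\ge1/(2A)\}$. By (R2), $\nu(V)\ge\mu(V)/(2A^2)$.

*The strategy.* Give each cell an independent Poisson clock of rate $1/\tau(C)$. When the clock of $C$ rings and the rabbit is in $C$, he jumps to a vertex drawn from $\nu(\cdot\mid C)$. This chain is reversible with respect to $\nu$. Run it in stationarity for all real times, and play its positions at integer times.

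Start it at $x\in C\cap\operatorname{supp}\nu$, and let $s\le\tau(C)$. By (R1), the probability that $C$ rings during $(0,s]$ and no strict ancestor of $C$ does is at least $(1-e^{-s/\tau(C)})e^{-s/\tau(C)}\ge s/(5\tau(C))$. Given this event, $\mathcal R_s$ has law $\nu(\cdot\mid C)$, since the rings of smaller cells preserve this law. The events are disjoint for different $C\ni x$. Therefore
$$\mathbb P(\mathcal R_s=y\mid\mathcal R_0=x)\ge\sum_{C\ni x,y:\ \tau(C)\ge s}\frac{s\,\nu(y)}{5\tau(C)\mu(C)}.\tag{5}$$

*A weighted collision time.* Fix the hunter's walk $h_1,\dots,h_m$. Extend it to be constant before time $1$ and after time $m$, so that all fast visits lie in $[1,m]$. Identify each integer time $t$ with $[t-\frac12,t+\frac12)$, and put
$$\theta(s)=\sum_{\text{fast }(C,J):\ s\in J}\frac{\lambda(C)}{|J|}.$$
Visits that share a time are nested. Expand $\theta^4$, order the four intervals by inclusion, and apply (R3) four times, beginning with the innermost sum. This gives $\int\theta^4\le24A^4m$.

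For each vertex $h$, choose $\tilde h\in\operatorname{supp}\nu$ in the smallest cell of positive $\nu$-mass that contains $h$. If there is no such cell, choose any $\tilde h\in\operatorname{supp}\nu$. Define
$$Z=\int_{1-\tau_0}^{m+\tau_0}(1+\theta(s))^4\,\frac{\mathbf 1\{\mathcal R_s=\tilde h_s\}}{\nu(\tilde h_s)}\,ds .$$
By stationarity, $\mathbb EZ\lesssim(m+\tau_0)/\mu(V)$.

*The effect of a capture.* Let $t\in[1,m]$ be an integer with $h_t\in\operatorname{supp}\nu$. We claim that
$$\mathbb E[Z\mid\mathcal R_t=h_t]\gtrsim1.\tag{6}$$
Each cell with $h_t\in C^\circ$ has a visit $(C,J)$ containing $t$. Put $\rho=\max(1,\tau(C)/|J|)$. The interval $J$ extends at least $\tau(C)/(2\rho)$ to one side of $t$, and $\tilde h_s\in C$ on $J$. By (5) and reversibility, $C$ contributes at least
$$\frac{\alpha(C)}{40\rho^2}\,\inf_J(1+\theta)^4$$
to the left side of (6). For a visit that is not fast, this is at least $\alpha(C)/40$.

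List the fast ones among these visits from the largest cell to the smallest, with parameters $\alpha_i,\rho_i$. On the $i$-th visit we have $\theta\ge\theta_i:=\sum_{l\le i}\alpha_l\rho_l$. Also $\sum_i\alpha_i\rho_i(1+\theta_i)^{-2}\le\int_0^\infty(1+z)^{-2}dz=1$. Hölder's inequality with exponents $3/2$ and $3$ gives
$$\sum_i\alpha_i\le\Big(\sum_i\frac{\alpha_i(1+\theta_i)^4}{\rho_i^2}\Big)^{1/3}.$$
The numbers $\alpha(C)$ of both kinds add up to $g(h_t)\ge1/(2A)$, so (6) follows.

*Conclusion.* Call $t$ *forward* if the part of $Z$ after time $t$ provides at least half of the expectation in (6), and *backward* otherwise. The Markov property at the first collision at a forward time shows that such a collision has probability $\lesssim\mathbb EZ$. Time reversal gives the same bound for backward times. Hence
$$\mathbb P(\kappa\le m)\lesssim\frac{m+\tau_0}{\mu(V)} .$$
Either $\tau_0\gtrsim\mu(V)$, or this probability is at most $1/2$ for all $m$ up to a small constant multiple of $\mu(V)$. ∎

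## 5 Dyadic decomposition

Fix a rooted tree $T$ and write $\Gamma=\Gamma(T)$. We divide its locations and scales into regions, in each of which the hunter can use a fixed number of passes along one path. The construction is modelled on the stopping time decompositions of harmonic analysis [6]. Both players will use it.

**Lemma 2.** *The equality in (2) holds. Moreover, there are a minimizer $\varphi\ge1$ of (1) and a measure $\mu$ with $\varphi^2=U_\mu$ and $\mu(V)=\Gamma$.*

*Proof.* The constraints force $\varphi\ge1$, so the minimum is attained. The program is convex and strictly feasible, and therefore has Lagrange multipliers $\mu(x)\ge0$. Stationarity says that $\varphi^2=U_\mu$. Complementary slackness gives $\mu(V)=\sum_vU_\mu(v)/\varphi(v)=\Gamma$.

For any probability measure $\mu'$, the Cauchy–Schwarz inequality gives $(\sum\sqrt{U_{\mu'}})^2\le\sum\varphi\cdot\sum U_{\mu'}/\varphi\le\Gamma$. Equality holds for $\mu'=\mu/\Gamma$. ∎

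We keep this pair $\varphi,\mu$ until the end of Section 6. For $f\ge0$, let $Mf(v)$ be the largest average of $f$ over a downward path starting at $v$. The next lemma is proved like Hopf's maximal inequality [10].

**Lemma 3.** $\sum_v(Mf(v))^2\le4\sum_vf(v)^2$.

*Proof.* Fix $t>0$. Let $S(v)$ be the positive part of the largest sum of $f-t$ over a downward path from $v$. If $Mf(v)\le t$, then $S(v)=0$. Otherwise $S(v)\le f(v)-t+\sum_{v'}S(v')$, where $v'$ ranges over the children of $v$. Summation gives $t\,|\{Mf>t\}|\le\sum_{Mf>t}f$. Integrating in $t$, we get $\sum(Mf)^2\le2\sum f\,Mf$. Now apply the Cauchy–Schwarz inequality. ∎

Put $\psi=(M\sqrt\varphi)^2$, and $E_F=\{\psi\ge F\}$ for $F=1,2,4,\dots$. Then $E_1=V$ and
$$\sum_FF|E_F|\le2\sum_v\psi(v)\le8\Gamma.\tag{7}$$

In a finite rooted forest, link each vertex that has children to one child of greatest height. This partitions the forest into *long paths*. If some downward path from $v$ has $m$ vertices, then the long path through $v$ has at least $m$ vertices. Fix such a partition of each forest $E_F$.

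**Cells.** Fix an integer *shift* $s$, and call $|x|=d(o,x)+s$ the *depth* of $x$. For $j\ge0$, let $w_j(x)$ be the ancestor of $x$ at depth $(\lfloor|x|/2^j\rfloor-4)2^j$, if it exists. Then
$$4\cdot2^j\le d(x,w_j(x))<5\cdot2^j .$$
The set $C=C_j(x)=\{y:w_j(y)=w_j(x)\}$ is a cell of *level* $j$, with *anchor* $w(C)=w_j(x)$. It consists of the descendants of its anchor whose depths lie in a dyadic interval $I(C)$ of $2^j$ integers.

Its parent is $C^+=C_{j+1}(x)$, if this exists. The anchor of the parent lies $4\cdot2^j$ or $5\cdot2^j$ above $w(C)$. These cells form a cell system. In what follows, $j$ denotes the level of the cell under discussion.

The *flux* $F(C)$ is the largest $F$ such that $E_F$ contains a downward path with $2^j$ vertices starting at $w(C)$. Let $Q(C)$ be the long path of $E_{F(C)}$ through $w(C)$. If $C$ has a parent, let $L(C)$ be the first $2^j$ vertices of the path from $w(C)$ to the root.

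**Lemma 4.** *For every cell $C$ with a parent, and all vertices $v$ and $x$,*
$$\frac1{F(C^+)}\le\frac{72}{2^j}\sum_{v\in L(C)}\frac1{\varphi(v)},\tag{8}$$
$$\sum_{C:\ v\in L(C)}\frac{\mu(C)}{2^j}\le6\varphi(v)^2,\tag{9}$$
$$\sum_j\frac1{F(C_j(x))}\lesssim1.\tag{10}$$

*Proof.* Let $v$ be one of the first $2^{j+1}$ vertices on the path from $w(C^+)$ to $w(C)$. The path from $v$ to $w(C)$ has at most $6\cdot2^j$ vertices and contains $L(C)$. So $\sqrt{\psi(v)}$ is at least one sixth of the average of $\sqrt\varphi$ over $L(C)$. Jensen's inequality, and rounding to a power of two, give (8).

If $v\in L(C_j(x))$, then $4\cdot2^j\le d(v,x)<6\cdot2^j$. Thus $2^{-j}\le6K(v,x)$, and for fixed $x$ the sets $L(C_j(x))$ are disjoint. Now (9) follows from $\varphi^2=U_\mu$. Inequality (10) follows from (8), the constraint in (1), and $F(C_0(x))\ge1$. ∎

Call $C$ a *top* if it has no parent or if $(F(C^+),Q(C^+))\ne(F(C),Q(C))$. Cutting the forest of cells above every top divides it into *regions*. Each region contains one top, and $F$ and $Q$ are constant on it.

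**Lemma 5.** $\sum_{\text{tops }C}2^jF(C)\lesssim\Gamma$.

*Proof.* Fix $F$. Let $\mathcal P$ consist of the long paths of $E_F$, those of $E_{2F}$, and the nonempty intersections of one path of each kind. These paths have at most $3|E_F|$ vertices in total.

Let $C$ be a top of level $j$ and flux $F$. Write $w=w(C)$, $w^+=w(C^+)$ and $Q=Q(C)$. We claim that $w$ or $w^+$ lies on a path $P\in\mathcal P$ with at least $2^j$ vertices, within distance $6\cdot2^j$ of an end of $P$.

If $C$ has no parent or $w^+\notin Q$, take $w$ and $P=Q$.

Otherwise $Q$ contains the path from $w^+$ to $w$, so $F(C^+)\ge F$. Equality would give $Q(C^+)=Q$. Hence $F(C^+)\ge2F$, and the long path $Q'$ of $E_{2F}$ through $w^+$ has at least $2^{j+1}$ vertices. The lower end of $Q\cap Q'$ is within $6\cdot2^j$ of $w^+$, since otherwise $F(C)\ge2F$. If $Q\cap Q'$ has at least $2^j$ vertices, take it as $P$. If not, its upper end is within $2^j$ of $w^+$. This end is also the upper end of $Q$ or of $Q'$, and we take that path. The claim is proved.

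The depths of $w$ and $w^+$ are multiples of $2^j$. When $w^+\in Q$, the data $w^+,F,j$ leave at most two choices for $w$. So each pair $(P,j)$ accounts for $O(1)$ tops. The sum of $2^j$ over the tops of flux $F$ is therefore $\lesssim\sum_P|P|\lesssim|E_F|$. Apply (7). ∎

## 6 Proof of Theorem 1

### 6.1 The upper bound

Take the shift $s=0$, and process the regions in increasing order of the levels of their tops. Consider a region with flux $F$, path $Q$ and a top of level $J$. We apply the merging operation with $2F$ outputs. The walk $q$ starts at the anchor of the top, descends $Q$, and waits if it reaches the lower end. It passes the anchors of all cells of the region within $5\cdot2^J$ steps.

Each cell $C$ of the region supplies the following inputs. Their rank is the level of $C$, and their position is the first time at which $q$ reaches $w(C)$.

- If $C$ has level $0$, then for each $x\in C$ it supplies one idle step at $x$, with $x$ marked.
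- If a child of $C$ is a top, then $C$ supplies the outputs of that child's region.

The bases of these loops satisfy the distance requirement of the operation.

At the end we are left with the outputs of the regions whose tops have no parent. If such a top has level $J$, its anchor is within $5\cdot2^J$ of $o$. Add a marked idle step for each vertex that lies in no cell; these vertices are within distance $3$ of $o$. Extend all these loops to loops based at $o$, using shortest paths in both directions. Merge them with $J=0$, $q\equiv o$ and two outputs, and concatenate the two outputs.

The resulting loop marks every vertex. By (4) and Lemma 5, its length is a fixed number $L\lesssim\Gamma+n\lesssim\Gamma$.

Once two marks are in the same loop, their lag never changes. For each merge, condition on its inputs and apply Lemma 1. If $x$ enters a region with rank $k$, then $J-k+1$ is the number of cells $C_j(x)$ in that region. The merge at the root contributes $O(1)$ to $\sum_ia_i(x)$. So does the concatenation: each new lag is the time from one mark to the end of the first loop plus the time from the start of the second loop to the other mark, and we charge the larger term as in Lemma 1.

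Add these coefficients over all stages and take expectations. We obtain numbers $a_i(x)$ that satisfy the lag bound of Proposition 2, with
$$\sum_ia_i(x)\lesssim1+\sum_j\frac1{F(C_j(x))}\lesssim1$$
by (10). Hence $\operatorname{val}(T)\lesssim\Gamma$.

### 6.2 The lower bound

Since $\operatorname{val}(T)\ge n$, we may assume that $\Gamma\ge340n$. Let the core of $C$ consist of its vertices whose depths are at distance at least $2^j/4$ from every integer outside $I(C)$. Put $\sigma(C)=\sqrt{2^j\mu(C)}$. For cells with a parent, put
$$\tau(C)=\frac{\mu(C)}{F(C^+)} .$$
By (8) and (9), $F(C^+)\gtrsim\sqrt{\mu(C)/2^j}$. Therefore
$$\tau(C)\lesssim\sigma(C)\lesssim2^jF(C^+),\qquad\sigma(C^+)\ge\sqrt2\,\sigma(C).\tag{11}$$
These time scales need not satisfy (R1). Steps 1–3 extract a subfamily that satisfies (R1) and (R2), and Step 4 verifies (R3).

**Step 1. Choice of the shift.** Put $\chi=(M\sqrt\psi)^2+\Gamma/n$. By Lemma 3, $\sum\chi\le17\Gamma$.

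Let $v$ be an ancestor of $x$ with $10\cdot2^j\le d(v,x)<20\cdot2^j$. Then $w_{j+1}(x)$ exists and lies below $v$. Go down from $v$ to this anchor, and continue along a path that realizes the flux of $C_{j+1}(x)$. Averaging $\sqrt\psi$ along the way shows that $\chi(v)\gtrsim F(C_{j+1}(x))$. The sum of $K(v,x)$ over these $v$ is at most $1$.

Choose the shift uniformly modulo a power of two exceeding $n$. For each such $x$ and $j$, the vertex $x$ lies in the core of $C_j(x)$ with probability at least $1/2$. Thus
$$\mathbb E\sum_C\frac{\mu(C^\circ)}{F(C^+)}\gtrsim\sum_{x,v:\ d(v,x)\ge10}\frac{\mu(x)K(v,x)}{\chi(v)}\ge\sum_v\frac{\varphi(v)^2}{\chi(v)}-10n\ge\frac\Gamma{17}-10n\ge\frac\Gamma{34}.$$
Fix a shift for which the sum on the left is $\gtrsim\Gamma$. By (10) we also have $\sum_C\tau(C)\lesssim\Gamma$. Let $\mathcal A$ be the family of cells with a parent for which $\mu(C^\circ)\ge c_1\mu(C)>0$. If $c_1$ is a small universal constant, then
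$$\sum_{C\in\mathcal A}\tau(C)\gtrsim\Gamma.\tag{12}$$

**Step 2. Cells at which $\tau$ may fail to grow.** Call a cell $P$ *lopsided* if one of its children has mass greater than $\frac{15}{16}\mu(P)$. Call $P$ *special* if it has positive level and is a top or is lopsided. If $C^+$ is not special, then it has the same flux as its own parent, and so
$$\tau(C)\le\tfrac{15}{16}\tau(C^+).\tag{13}$$
Let $\bar\sigma(P)$ be the largest value of $\sigma$ on the children of $P$. We claim that
$$\sum_{P\text{ special}}\bar\sigma(P)\lesssim\Gamma.\tag{14}$$
For tops, this follows from (11) and Lemma 5.

For lopsided cells, fix a region with flux $F$ and a top of level $J$. Its anchors lie on one downward path. Hence its cells are determined by their depth intervals, and inclusion of intervals implies inclusion of cells. By (11), its lopsided cells satisfy $\mu(P)/2^j\lesssim F^2$.

Fix $\delta\in2^{\mathbb Z}$, and consider the lopsided cells of the region with $\delta\le\mu(P)/2^j<2\delta$. For such a cell, let $I'(P)$ be the half of $I(P)$ that is not the interval of its heaviest child. Delete from $I'(P)$ every interval $I(P')\subset I'(P)$ for which $P'$ is in the same class.

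The maximal deleted intervals belong to disjoint cells of total mass less than $\mu(P)/16<\delta2^j/8$. Their total length is therefore at most $2^j/8$, and at least $2^j/4$ integers remain. The remaining sets are disjoint for different $P$. Indeed, if $I'(P')$ and $I'(P)$ meet and $P'\ne P$, then one is strictly inside the other, say $I'(P')\subsetneq I'(P)$. In that case $I(P')\subset I'(P)$ was deleted.

It follows that $\sum2^j\le4\cdot2^J$ over the class, and hence $\sum\sigma(P)\lesssim\sqrt\delta\,2^J$. Summing over $\delta\lesssim F^2$ gives $O(F2^J)$ for the region. Since $\bar\sigma\le\sigma$, Lemma 5 completes the proof of (14).

**Step 3. A subfamily with doubling time scales.** Let $\tau^*(C)$ be the largest value of $\tau(C')$ over $C'\in\mathcal A$ with $C'\preceq C$, or $0$ if there is none. Link each cell of positive level to a child that maximizes $\tau^*$. This partitions the cells into chains. For a chain $\Pi$, let $\tau^*(\Pi)$ be the value of $\tau^*$ at its highest cell.

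Cut $\Pi$ into pieces just below each special cell. By (13) and (11), the sum of $\tau$ over the members of $\mathcal A$ in a piece is $\lesssim\min(\tau^*(\Pi),\sigma(C))$, where $C$ is the highest cell of the piece.

Let $0<\varepsilon<1$. Since $\sigma$ grows geometrically along $\Pi$, the pieces with $\sigma(C)\le\tau^*(\Pi)/\varepsilon$ contribute $O(\tau^*(\Pi)/\varepsilon)$ in total. So does the highest piece. Every other piece contributes $O(\varepsilon\bar\sigma(C^+))$, where $C^+$ is a special cell of $\Pi$. By (12) and (14),
$$\Gamma\lesssim\varepsilon^{-1}\sum_\Pi\tau^*(\Pi)+\varepsilon\Gamma .$$
Taking $\varepsilon$ small gives $\sum_\Pi\tau^*(\Pi)\gtrsim\Gamma$.

For $u\in2^{\mathbb Z}$, let $\mathcal M_u$ be the set of $\prec$-minimal cells of $\{C\in\mathcal A:\tau(C)\ge u\}$. A chain with $\tau^*(\Pi)\ge u$ contains a member of $\mathcal M_u$, namely its lowest cell with $\tau^*\ge u$. Put $\mathcal C=\bigcup_u\mathcal M_u$, and let $\tau'(C)$ be $\tau(C)$ rounded down to an element of $2^{\mathbb Z}$. Then
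$$2\sum_{C\in\mathcal C}\tau'(C)\ge\sum_uu|\mathcal M_u|\ge\sum_\Pi\tau^*(\Pi)\gtrsim\Gamma .\tag{15}$$

Every $C\in\mathcal C$ belongs to $\mathcal M_{\tau'(C)}$. So if $C'\prec C$ in $\mathcal C$, then $\tau'(C')<\tau'(C)$. Thus $(\mathcal C,\tau')$ satisfies (R1). It satisfies (R2) with a universal constant, by (10), (15) and the definition of $\mathcal A$.

**Step 4. Condition (R3).** Since $\tau'\le\tau$, it suffices to treat $\lambda(C)=\mu(C)/F(C^+)^2$. By (8) and Jensen's inequality,
$$\lambda(C)\lesssim\frac{\mu(C)}{2^j}\sum_{v\in L(C)}\frac1{\varphi(v)^2}.$$
Let $P$ be a downward path with $m\ge1$ edges. If $C$ meets $P$ and $2^j\le8m$, then $L(C)$ lies on the path obtained by extending $P$ upward by at most $48m$ edges. Hence (9) gives
$$\sum_{C\text{ meets }P,\ 2^j\le8m}\lambda(C)\lesssim m.\tag{16}$$

Now fix a walk and a finite interval $I$, and consider the steps that start at times in $I$. A walk can leave $C$ only when its depth leaves $I(C)$. So for every visit $(C,J)$ with $J\subset I$, the depth changes by some amount $b\ge2^j/4$ between a time in the core and the first time after $J$. We first count the visits in which this change is upward.

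Make a forest whose vertices are the upward steps. The parent of a step ending at $y$ is the first later upward step from depth $|y|$, if there is one. That step starts at $y$, since the walk stays among the descendants of $y$ until then. So a long path of this forest with $m$ steps traces $m$ consecutive edges of a path towards the root of $T$.

During a rise by $b$, the first passages to the $b$ successive new depths form a chain in this forest. The last $\lceil b/2\rceil$ of them lie on long paths with at least $b/2\ge2^j/8$ steps. Charge $8\lambda(C)/2^j$ to each of these steps. This pays for the visit.

Each charged step has an endpoint in $C$, and is charged at most once by $C$. A long path contains at most $2^j+1$ steps with an endpoint in $C$. By (16), a long path with $m$ steps receives a total charge $O(m)$. The total over all long paths is $O(|I|)$.

Reversing the order and direction of the steps gives the same bound for the visits with a downward change. This proves (R3).

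By (11), $\tau_0\lesssim\sqrt{n\Gamma}$. Proposition 3 gives $\operatorname{val}(T)+\sqrt{n\Gamma}\gtrsim\Gamma$. Together with $\operatorname{val}(T)\ge n$, this yields $\operatorname{val}(T)\gtrsim\Gamma$. Theorem 1 follows. ∎

## 7 Proof of Theorem 2

If a walk of length $\ell$ passes within distance $r$ of every vertex, then taking every $s$-th vertex on it shows that
$$N(r+s)\le1+\ell/s .\tag{17}$$
For each integer $r\ge0$, fix a set $Y_r$ of $N(r)$ centres whose balls of radius $r$ cover $V$.

### 7.1 The lower bound

We may assume that $\mathcal E/n$ exceeds a large universal constant. We construct a cell system with no fast visits.

*The measure.* We use an analogue of a majorizing measure [15]. Let $\mu$ maximize
$$\sum_{r=0}^D\sum_{z\in Y_r}\log\mu(B(z,r))-\mu(V)$$
over strictly positive measures. The maximum is attained because $Y_0=V$. Differentiation in $\mu(x)$ gives
$$\sum_{r=0}^D\ \sum_{z\in Y_r:\ x\in B(z,r)}\frac1{\mu(B(z,r))}=1 .$$
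Multiplying by $\mu(x)$ and summing, we get $\mu(V)=\mathcal E$. The same identity shows that
$$\mu(x)\ge1,\qquad\sum_{r=0}^D\frac1{\mu(B(x,2r))}\le1 .\tag{18}$$

*Separated points.* Start from a set consisting of one vertex $o$, and put $t(o)=0$. Repeatedly choose a vertex farthest from the current set, and add a shortest path from it to that set. For each new vertex $x$, let $t(x)$ be its distance from the set before the path was added. Then $d(x,y)\ge|t(x)-t(y)|$ if $x$ and $y$ were added together, and $d(x,y)\ge\min(t(x),t(y))$ otherwise.

The lengths of the paths do not increase. The paths of length at least $2r$, together with $o$, form a connected set of at most $1+2|\{t\ge r\}|$ vertices. Every vertex is within distance $2r$ of this set. By (17), $N(3r)\le1+4|\{t\ge r\}|/r$. Summing over $r$ gives
$$\mathcal E\lesssim n+S,\qquad S=\sum_{x\ne o}\log t(x).$$
So $\mathcal E\lesssim S$, and $S/n$ is large.

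*Doubling balls.* Consider the pairs $(x,r)$ with $r\in\{1,100,100^2,\dots\}$ and $t(x)\ge10r$. There are $\gtrsim S$ of them. For a fixed $x$ that occurs in a pair, telescoping and $\mu(x)\ge1$ give
$$\sum_r\log\frac{\mu(B(x,4r))}{\mu(B(x,r))}\le\log\mu(B_x)\le2\log t(x)+\frac{\mu(B_x)}{t(x)^2},$$
where $B_x=B(x,0.4\,t(x))$. The balls $B_x$ with a common value of $t(x)$ are disjoint. So the sum over all pairs is at most $2S+2\mathcal E\lesssim S$.

By Markov's inequality, at least half of the pairs satisfy $\mu(B(x,4r))\le A_0\,\mu(B(x,r))$, where $A_0$ is universal. For each $r$, divide the vertices $x$ of these pairs according to $t(x)$ modulo $10r$, and let $Z_r$ be a largest class. Its points are at mutual distance at least $10r$, and
$$\sum_rr|Z_r|\gtrsim\mathcal E .\tag{19}$$

*The cells.* Proceed in increasing order of $r$. For $z\in Z_r$, let $C$ be the union of $B(z,2r)$ and all cells of smaller scale that meet this ball. By induction, $C\subset B(z,4r)$, cells of the same scale are disjoint, and any two cells are disjoint or nested. Put $C^\circ=B(z,r)$ and $\tau(C)=r$.

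Condition (R1) is clear. Every visit lasts longer than $r$, so (R3) holds trivially. If $x\in C^\circ$, then $C\supset B(x,r)$, and (18) gives $g(x)\lesssim1$. Also $\sum_x\mu(x)g(x)\ge A_0^{-1}\sum_rr|Z_r|\gtrsim\mu(V)$ by (19), so (R2) holds. Since $\tau_0\le n\le\operatorname{val}(G)$, Proposition 3 gives $\operatorname{val}(G)\gtrsim\mathcal E$.

### 7.2 The upper bounds

The hunter may confine herself to a spanning tree. By Theorem 1, it suffices to find a spanning tree $T$ with $\Gamma(T)\lesssim\mathcal E^*$.

Start with one vertex $o$, and treat the indices $k$ with $r_k\le D$ in decreasing order. At the start of stage $k$, every vertex is within distance $r_{k+1}$ of the current tree. Form an auxiliary graph on $Y_{r_k}\cup\{*\}$. Join two centres if their distance is at most $3r_k$, and join a centre to $*$ if it is within $r_k$ of the current tree. Replacing the vertices of a shortest path by nearest centres shows that each centre is at most $r_{k+1}+1$ auxiliary edges from $*$.

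Take a breadth-first tree rooted at $*$, and replace its edges by shortest paths in $G$. The resulting subgraph has at most $3r_kN(r_k)$ edges. Within it, every vertex is at distance at most $3r_k(r_{k+1}+1)\le r_k^5$ from the current tree. Attach its set $W_k$ of new vertices by a shortest-path forest of this subgraph. The enlarged tree contains $Y_{r_k}$, so the next stage can begin.

After the last stage every vertex is within distance $2$ of the tree. Attach the remaining vertices by a shortest-path forest, and let $W_{-1}$ consist of them and $o$.

If $o\ne v\in W_k$, then all descendants of $v$ are within tree distance $2+\sum_{0\le i\le k}r_i^5$ of it. Hence $\sum_{v\in W_k}K(v,x)\lesssim2^k$ for every $x$. For any probability measure $\mu$, it follows that
$$\sum_{v\in W_k}\sqrt{U_\mu(v)}\le\Big(|W_k|\sum_{v\in W_k}U_\mu(v)\Big)^{1/2}\lesssim\sqrt{2^k|W_k|}.$$
This is $\lesssim\sqrt{e_k}$ for $k\ge0$, and $\lesssim\sqrt n$ for $k=-1$. By (2), $\Gamma(T)\lesssim\mathcal E^*$.

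It remains to compare $\mathcal E^*$ with $\mathcal E$. For $r\ge1$, joining the centres of $Y_r$ at distance at most $3r$ gives a connected graph. So $D\le3rN(r)$, and some walk of length at most $6rN(r)$ visits all of $Y_r$. Using (17) when $s>2r$, and monotonicity otherwise, we get
$$sN(s)\lesssim rN(r)\qquad(1\le r\le s\le D).$$
In particular, $\mathcal E\lesssim n\log 2D$ and $e_k\lesssim2^kn$. Also $e_k\lesssim\sum_{r_{k-1}<r\le r_k}N(r)$ for $k\ge1$, so $\sum_ke_k\lesssim\mathcal E$.

The terms with $2^kn\le\mathcal E$ contribute $O(\sqrt{\mathcal E})$ to $\sum_k\sqrt{e_k}$. There are $O(\log(2+n\log(2D)/\mathcal E))$ other terms, and we apply the Cauchy–Schwarz inequality to them. This proves the third inequality of (3). The fourth follows from $\mathcal E\ge n$. ∎

## 8 Conclusion and Future works

On every tree, the convex program (1) gives the value of the game up to universal constants. Its primal solution tells the hunter how often to pass each vertex, and its dual solution tells the rabbit where to hide and how often to jump. On every connected graph, the covering numbers give the value up to a factor $O(\log\log D)$, and they cannot give it more precisely in general.

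We have not obtained a constant-factor formula for all graphs. When a graph has cycles, one long trip of the hunter can follow many parallel routes, and a single spanning tree may lose this freedom. It would be interesting to find a version of (1) that accounts for it.

## Appendix

**(A) Proof of Proposition 1.** Let $T=T_m$ be the tree of Example 3. Obtain $S$ by detaching each $k$-path with $k<m$ and joining its root directly to the root of the $m$-path. Then $S$ is a spider, and Example 1 gives $\operatorname{val}(S)\asymp mn$. Both trees have diameter $\asymp r_m$, and in both the $k$-paths have $\asymp2^{-k}n$ vertices in total.

Let $2\le r\le r_m/10$, and take the least $k$ with $r_k\ge10r$. On each $k$-path, select the vertices at distances $3r,6r,\dots$ from its root. The selected vertices are at mutual distance at least $3r$. Hence $N(r)\gtrsim n/(r\log r)$. For larger $r$ this bound is trivial.

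Let $8\le r<4r_m$, and take the least $k$ with $r_k>r/4$. The paths of index at least $k$ form a subtree with $O(n/\log r)$ vertices, and every vertex is within distance $r/2$ of it. By (17), $N(r)\lesssim1+n/(r\log r)$. For the other values of $r\ge2$ this bound is trivial.

Thus both trees have $\mathcal E\asymp mn$ and $\mathcal E^*\asymp m^2n$. Example 3 and Theorem 2 give $\operatorname{val}(T)\asymp m^2n$. ∎

**(B) Proof of Corollary 1.** Put $\beta(r)=\min_x|B(x,r)|$. A maximal family of disjoint balls of radius $r$ shows that $N(2r)\le n/\beta(r)$.

For (I) we use a theorem of Tessera and Tointon [16], in the form of [17, Theorem 1.12(ii)] with $d=1$. There is a universal $\varepsilon_0>0$ such that, if a connected locally finite vertex-transitive graph has $\beta(r)\le\varepsilon_0r^2$ for some $r\ge1$, then $\beta(s)\lesssim(s/r)\beta(r)$ for all $s\ge r$.

Taking $s=D$ when this hypothesis holds, we obtain $N(2r)\lesssim n/r^2+D/r$ for all $1\le r\le D$. Hence $e_k\lesssim2^k(n/r_k+D)$ and $\mathcal E^*\lesssim n+D\log D$. Conversely, covering a shortest path of length $D$ requires $N(r)\ge D/(2r+1)$. So $\mathcal E\gtrsim n+D\log D$, and Theorem 2 gives (I).

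Under the hypothesis of (II) we have $e_k=O(2^{-\varepsilon k}n)$, and so $\mathcal E^*=O(n)$, with constants depending on $c$ and $\varepsilon$.

For (III), put $z=\mathcal E/(n\log 2D)$. By (3), $z\lesssim\operatorname{val}(G)/(n\log 2D)\lesssim z\log(2+1/z)$, and the last expression tends to zero with $z$. ∎
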